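# Optimal Active Ranking from Sparse Comparisons with Unknown Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Comparisons between similar items are unreliable, and the law of the errors is rarely known. We determine how many adaptively chosen comparisons are needed to rank $n$ items with Poisson scores, when the winning probability is an arbitrary monotone function of the score difference. Up to universal constants and a boundary effect, an average displacement $D$ costs $n\int_D^n ds/(s\,\omega(s)^2)$ comparisons, where $\omega$ is the modulus of continuity of that function on the Hellinger scale. A single algorithm that knows nothing about the noise attains this cost for all budgets from order $n$ to order $n^{3/2}$. For the Bradley–Terry model with score density $\lambda$, the cost is $\Theta(n\log(n/D)+n\lambda^2/D^2)$.

## 1 Introduction

We study how to rank $n$ items from few noisy comparisons, when each pair may be chosen after seeing the earlier outcomes. Maystre and Grossglauser [2015] proposed to judge such strategies by their Bayes risk, with scores drawn from a Poisson process of rate $\lambda$. Under Bradley–Terry (BT) noise, they showed that Quicksort reaches average displacement $O(\lambda^3)$ with $O(n\log n)$ comparisons, although it makes no use of the model. They left open what happens when the budget is linear in $n$.

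Their result raises a broader question. Can one strategy that knows nothing about the noise match the best strategy designed for it, whatever the noise and however small the budget? Optimality up to logarithmic factors would not answer this, because in the sparse regime the whole budget is at most logarithmic per item.

We answer the question up to constant factors. The answer is one formula. Let $\omega(s)$ measure how well the best opponent distinguishes two items that are $s$ positions apart. Halving the uncertainty about an item from $2s$ to $s$ positions costs about $1/\omega(s)^2$ comparisons, and these costs add over scales.

In Section 2, we show (a) that no strategy beats this sum, even if it knows the noise, and (b) that passive strategies need $\Omega(n^2/D)$ comparisons under every noise law. In Section 3, we give (c) a sorting procedure that attains the sum, and show (d) that what it needs to know about the noise can be learned at no extra order of cost. The useful opponents of an item may be far from it in the ranking, so the procedure has to discover them. In Section 4, we evaluate the formula for several noise laws.

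**Notations.** Items are named by their true ranks in $[n]$, with item $1$ the best. Strategies see only randomly assigned labels. The average displacement of a ranking $\sigma$ is
$$\Delta(\sigma)=\frac1n\sum_x|\sigma(x)-x|.$$
Constants, including those in $O(\cdot)$ and $\asymp$, are universal unless stated otherwise. Logarithms are natural.

### 1.1 Poisson Model with an Arbitrary Link

The scores $\theta_1>\dots>\theta_n$ are the ordered values of $n$ independent uniform points of $[0,n]$. This is a Poisson process conditioned on its number of points, in the form considered by Maystre and Grossglauser [2017]. A *link* is any nondecreasing $F:\mathbb R\to[0,1]$ with $F(y)+F(-y)=1$. In each comparison, independently, $x$ beats $c$ with probability $F(\theta_x-\theta_c)$. Pairs may be compared repeatedly, and comparing an item with itself means tossing a fair coin.

The rate $\lambda$ is absorbed into the link. The BT model [Bradley and Terry, 1952] is then $F(y)=1/(1+e^{-y/\lambda})$. In general, $F$ may depend on $n$ and may have jumps and flat parts.

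Put $\psi=\arcsin\sqrt F$, so that $\psi(-y)=\pi/2-\psi(y)$. For $R>0$, define
$$\omega_R(s)=\sup\{\psi(b)-\psi(a):0\le a\le b\le R,\ b-a\le s\},\qquad K_R(D)=\int_D^n\frac{ds}{s\,\omega_R(s)^2}.$$
The function $\omega_R$ is nondecreasing and subadditive. Hence, for $k\ge1$ and $D\le n/2$,
$$\omega_R(ks)\le\lceil k\rceil\,\omega_R(s),\qquad K_R(D)\ge\frac{\log 2}{4\,\omega_R(D)^2}.\tag{1}$$
The parameter $R$ accounts for the boundary: an item in the middle has no opponent at distance more than $n/2$.

### 1.2 Related Work

The closest work is that of Maystre and Grossglauser [2015, 2017]. Their later version improves the displacement of Quicksort to $O(\lambda^2)$ and analyzes repeated sorting with $O(\lambda^2n\log^6n)$ comparisons. Ailon [2008] showed that Quicksort preserves BT pairwise probabilities, which gives expected displacement $O(\lambda)$. These results are specific to BT noise and need at least one full sort.

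Without noise, displacement $D$ costs $\Theta(n\log(n/D))$ comparisons [Giesen et al., 2009]. With a constant error probability, Feige et al. [1994] and Gu and Xu [2023] determine the cost of exact sorting.

Under strong stochastic transitivity and a triangle inequality, Falahatgar et al. [2018] order all pairs of margin at least $\epsilon$ with $O(n\log n/\epsilon^2)$ comparisons. For BT noise, this multiplies the sorting cost by the estimation cost, whereas our formula adds them. Ren et al. [2019] treat exact ranking in terms of direct margins between items. Heckel et al. [2018, 2019] use gaps between Borda scores, and Saad et al. [2023] use Euclidean distances between rows of the comparison matrix. To our knowledge, no earlier result gives the Bayes-optimal cost for a general link, even a known one.

Locating a single threshold by noisy queries goes back to Burnashev and Zigangirov [1974]. Castro and Nowak [2008] treat power-law noise, and Ramdas and Singh [2013] adapt to an unknown exponent. Describing a rate by a Hellinger modulus is an idea of Donoho and Liu [1991]. Our procedure borrows sampled pivots from Frazer and McKellar [1970] and shrinking windows from Geissmann et al. [2017]. Ordering items through third opponents is also the principle of nuts-and-bolts sorting; see Goswami and Jacob [2024].

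## 2 Ranking vs. Locating One Item

In this section, $\omega=\omega_{2n/3}$.

**Theorem 1.** *There is a constant $C$ such that the following holds for every link and $1\le D\le n/C$. If a strategy, which may know $F$, achieves $\mathbf E\Delta\le D$ with $m$ comparisons in expectation, then*
$$m\ge nK_{2n/3}(D)/C.$$
*If it chooses its pairs in advance, then $m\ge n^2/(CD\,\omega(D)\,\omega(n))$.*

An information bound at any one scale is standard. The difficulty is that a comparison might serve many scales at once. We show that, with good probability, a strategy does not begin to collect information at one scale before it has paid for the previous one.

### 2.1 Reduction to a Search Problem

Assume $m<\infty$. Pick an item uniformly at random and condition on its score $\theta$ lying in $Q_0=[n/3,2n/3)$. Reveal the other scores, the random bits of the strategy, and pre-drawn outcomes for all pairs not involving the item. None of this depends on $\theta$.

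What remains is a deterministic search for a uniform point of $Q_0$. Query $t$ is a nondecreasing function $f_t(y)=\psi(y-\theta_c)$, where $c$ is the chosen opponent. Its answer is Bernoulli with mean $\sin^2f_t(\theta)$. The number $T$ of queries satisfies $\mathbf ET\le6m/n$.

Let $\hat\theta$ be a score that would give the item its reported rank. By Markov's inequality, with probability at least $0.95$ there are at most $60D$ other scores between $\theta$ and $\hat\theta$. By a Chernoff bound, with probability at least $0.95$ both intervals of length $300D$ adjacent to $\theta$ contain more than $60D$ scores. Thus
$$\mathbf P(|\hat\theta-\theta|\le300D)\ge0.9.\tag{2}$$

### 2.2 The Costs of the Scales Add

Divide $Q_0$ recursively into $B$ equal children, where $B$ is a large constant. Let $Q_j$ be the interval of depth $j$ that contains $\theta$, and let $h_j=n/(3B^j)$ be its length. Define the *energy* of an interval $Q$ after $t$ queries by
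$$e_t(Q)=\sum_{i\le t}\Big(\sup_Qf_i-\inf_Qf_i\Big)^2.$$
Each term is at most $4\omega(|Q|)^2\le\pi^2/4$. As each $f_i$ is monotone, the energies of the children of $Q$ sum to at most $e_t(Q)$.

We attach to $Q$ a *list* of children. Run the search until it halts or selects a query that takes the energy of $Q$ above $10$. If it halts first, list the children within distance $|Q|/B$ of $\hat\theta$. Otherwise, list the children whose energy exceeds $1$, counting the selected query but without observing its answer. The list has at most $13$ members.

**Lemma 1.** *If $B$ is large enough, then for every $j$ the list of $Q_j$ contains $Q_{j+1}$ with probability at most $0.05$.*

*Proof.* Condition on $Q_j=Q$ and on the revealed information. Suppose that the mean of an answer has infimum $a=\sin^2\alpha$ and supremum $b=\sin^2\beta$ over $Q$. In a reference experiment, draw this answer with mean $\mu=(a+b)/2$, independently of $\theta$. For $p\in[a,b]$ and $a<b$,
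$$\mathrm{KL}(p\|\mu)\le\frac{(b-a)^2}{4\mu(1-\mu)}\le(\sqrt b-\sqrt a)^2+(\sqrt{1-a}-\sqrt{1-b})^2\le(\beta-\alpha)^2.$$
If $a=b$, the divergence is zero.

By the chain rule, the joint law of $\theta$ and the stopped transcript has divergence at most $10$ from its reference law. Under the reference law, $Q_{j+1}$ is listed with probability at most $13/B$. By data processing, its true probability is at most $(10+\log2)/\log(B/13)$. ∎

*Proof of Theorem 1.* Let $J\ge0$ be the largest integer with $h_{J+1}\ge300D$, so that $h_J\asymp D$. Let $G$ be the event $e_T(Q_J)>10$. If $G$ fails and the event in (2) holds, then $Q_{J+1}$ is listed. Hence $\mathbf P(G)\ge0.85$.

On $G$, for $j\le J$, let $\alpha_j$ and $\beta_j$ be the first times at which the energy of $Q_j$ exceeds $1$ and $10$, respectively. Put $\alpha_{J+1}=T$. The intervals are nested, so $\alpha_0\le\dots\le\alpha_{J+1}$. Since $e_{\alpha_j}(Q_j)<4$, we have
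$$\beta_j-\alpha_j\ge\omega(h_j)^{-2}.$$
Moreover, $\alpha_{j+1}\ge\beta_j$ unless $Q_{j+1}$ is listed. Therefore
$$\frac{6m}{n}\ge\mathbf ET\ge\sum_{j=0}^J\mathbf E\big[(\alpha_{j+1}-\alpha_j)\mathbf 1_G\big]\ge0.8\sum_{j=0}^J\frac1{\omega(h_j)^2}.$$
By (1), the last sum is $\Omega(K_{2n/3}(D))$.

If the pairs are chosen in advance, the queries are independent of $\theta$. The squared oscillations of one query over the $B^J$ intervals of depth $J$ sum to at most $4\omega(h_J)\omega(n)$. Thus
$$8.5\le\mathbf Ee_T(Q_J)\le\frac{6m}{n}\cdot\frac{4\,\omega(h_J)\,\omega(n)}{B^J}.$$
The second claim follows because $B^J\asymp n/D$. ∎

## 3 Ranking by Sorting against Distant Pivots

In this section and the appendices, $\omega=\omega_{n/3}$ and $K=K_{n/3}$.

**Theorem 2.** *There is a constant $C$ such that the following holds for $C\le D\le n/C$.*

1. *For every link, some strategy achieves $\mathbf E\Delta\le D$ with at most $CnK_{n/3}(D)$ comparisons.*
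2. *A single strategy, given only $n$ and $D$, achieves $\mathbf E\Delta\le D$ with at most $CnK_{n/3}(D)$ comparisons in expectation, for every link with $K_{n/3}(D)\le\sqrt n$.*

The two theorems differ only if the link is much steeper at distances between $n/3$ and $2n/3$ than at all shorter distances.

**Corollary 1.** *Suppose that $\omega_{2n/3}\le\kappa\,\omega_{n/3}$ and $C\le D\le n/C$. The least expected number of comparisons that achieves $\mathbf E\Delta\le D$ is*
$$\Theta\Big(n\int_D^n\frac{ds}{s\,\omega(s)^2}\Big),$$
*with constants depending only on $\kappa$. When the integral is at most $\sqrt n$, knowing the link saves at most a constant factor.*

For example, $\kappa=3$ works whenever $\psi$ is concave on $[n/6,\infty)$, however irregular it is on $[0,n/6]$. Indeed, the part of an interval that lies in $[n/3,2n/3]$ splits into two pieces of length at most $n/6$. Moving either piece to start at $n/6$ does not decrease its increment.

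We now describe the strategy and deduce Theorem 2 from two lemmas, which are proved in the appendices.

### 3.1 Gauges

Estimate $\psi(\theta_x-\theta_c)$ by applying $\arcsin\sqrt{\cdot}$ to the fraction of wins in $k$ comparisons. Two Bernoulli laws whose angles differ by $\eta$ have divergence at least $-2\log\cos\eta\ge\eta^2$. The Chernoff bound therefore gives
$$\mathbf P(\text{estimation error}\ge\eta)\le2e^{-k\eta^2}.\tag{3}$$

A *gauge* consists of a *margin* $\eta>0$ and a *level* $t\in[\pi/4+\eta,\pi/2]$. Its *offset* and *width* are
$$z=\inf\{y\in[0,n/2]:\psi(y)>t-\eta\},\qquad w=\inf\{y\ge0:\psi(z+y)\ge t+\eta\},$$
with values $n/2$ and $\infty$, respectively, if the sets are empty. Thus $\psi\le t-\eta$ to the left of $z$, and $\psi\ge t+\eta$ to the right of $z+w$.

A *probe* of $(x,c)$ with sign $\varepsilon\in\{+,-\}$ makes $\lceil3/\eta^2\rceil$ comparisons. It reports whether the estimate exceeds $t$ if $\varepsilon=+$, and whether it exceeds $\pi/2-t$ if $\varepsilon=-$. By (3), it answers the question "is $\theta_x-\theta_c>\varepsilon z$?" correctly with probability at least $0.9$, provided that $|\theta_x-\theta_c-\varepsilon z|>w$.

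Fixing one item turns a probe into a *test* of whether the score of the other item exceeds a certain *position*:

- With $c$ fixed, the probe tests $x$ at position $\theta_c+\varepsilon z$.
- With $x$ fixed, its negation tests $c$ at position $\theta_x-\varepsilon z$.

Running a test requires no knowledge of its position.

We also use the noisy binary search of Feige et al. [1994]. Suppose that $q$ questions have true answers no, …, no, yes, …, yes, and that each fresh answer is correct with probability at least $0.9$. Then $O(\log((q+2)/\delta))$ answers suffice to find the first yes, or report that there is none, with probability at least $1-\delta$. Their random-walk analysis needs only this lower bound on the probability of a correct answer.

### 3.2 The Sorting Procedure

The procedure has a parameter $d\ge1$ and aims at displacement $O(d)$. Let $r_*$ be a large constant. If $n<dr_*^5$, any ranking will do. Otherwise choose $L$ and $r_1\in[r_*,r_*^{5/4}]$ so that the sequence $r_{\ell+1}=r_\ell^{5/4}$ satisfies $dr_L^5=n$. Set
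$$S_0=dr_1^4,\qquad S_\ell=dr_\ell^5,\qquad s_\ell=\frac{n}{\lceil400n/S_{\ell-1}\rceil}\qquad(1\le\ell\le L).$$
Then $S_{\ell-1}=S_\ell/r_\ell$ and $S_{\ell-1}/800\le s_\ell\le S_{\ell-1}/400$.

Phases run in the order $\ell=L,\dots,1$. Phase $\ell$ has its own gauge $(t_\ell,\eta_\ell)$, with offset $z_\ell$, and reduces the typical displacement from $S_\ell$ to $S_{\ell-1}$. Within a phase we write $r,S,S',s$ for $r_\ell,S_\ell,S_{\ell-1},s_\ell$.

Let $N(u)$ be the number of scores above $u$. The *anchors* of the phase are the ranks $1,1+\lceil S\rceil,1+2\lceil S\rceil,\dots$ in $[n]$. The anchor of a rank is the last anchor not exceeding it.

The phase receives a ranking $\sigma$. It also receives, for each anchor $a$, each $k\le\ell$ and each sign $\varepsilon$, a *pointer* $p(a,k,\varepsilon)\in[0,n]$ that estimates $N(\theta_a-\varepsilon z_k)$. Pointers record where the useful opponents of each part of the ranking lie. Initially $\sigma$ is arbitrary and all pointers are zero.

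Let $W(y)=\{x:|\sigma(x)-y|\le100S\}$. To *calibrate a test at $y$*, draw $\lceil r^3\rceil$ items independently and uniformly from $W(y)$, and test each by a majority of $\lceil\log^2r\rceil$ probes. Return
$$\#\{x:\sigma(x)<y-100S\}+|W(y)|\cdot(\text{fraction of yes answers}).$$
This estimates $N(v)$, where $v$ is the position of the test.

**Algorithm 1** (phase $\ell$)

1. *Choose pivots.* For each anchor $a$ and sign $\varepsilon$, draw $\lceil r^{3/2}\rceil$ items $c$ independently and uniformly from $W(p(a,\ell,\varepsilon))$. Each defines a test at position $\theta_c+\varepsilon z_\ell$. Calibrate these tests at $a$. The *marks* of $a$ are the multiples of $h=\lceil50s\rceil$ in $[a-4S,a+4S]\cap[n]$. Assign to each mark the test whose calibrated value is closest to it.
2. *Insert.* For each item $x$, let $a$ be the anchor of $\sigma(x)$. Split the marks $ih$ of $a$ into three classes according to $i\bmod3$. In each class, use noisy binary search with $\delta=r^{-20}$ to find the first mark whose test says yes on $x$. If there is none, return $\min(n,a+4S)$. Let $\hat y(x)$ be the median of the three results. Sort the items by $\hat y$ to obtain $\sigma'$.
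3. *Update pointers.* For each anchor $a'$ of the next phase, let $a$ be its current anchor. Draw $x$ uniformly from $\{x:|\sigma'(x)-a'|\le S'\}$. For each $k<\ell$ and sign $\varepsilon$, calibrate the test with position $\theta_x-\varepsilon z_k$ at $p(a,k,\varepsilon)$, using the old ranking $\sigma$. The result is the new pointer $p'(a',k,\varepsilon)$.

Call phase $\ell$ *valid* if gauges $1,\dots,\ell$ all have width at most $s_\ell$.

**Lemma 2.** *Let the gauges be chosen before the phases begin, possibly depending on the scores. Suppose that each phase $\ell$ is invalid with probability $O(r_\ell^{-20})$. Then the output satisfies $\mathbf E\Delta=O(d)$. The number of comparisons is always $O\big(n\sum_\ell\eta_\ell^{-2}\log r_\ell\big)$.*

The last phases can afford only constant confidence, so mistakes do occur. Appendix A shows that each phase amplifies existing damage by at most a fixed power of $r$. These factors telescope and are outweighed by the rarity of mistakes at the scale where they arose.

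### 3.3 Learning the Gauges

A steep part of the link produces a nearly empty band in the histogram of the values $\psi(|\theta_x-\theta_c|)$. A pilot experiment finds such bands by sampling pairs, without knowing any score. Appendix B describes it and proves the following.

**Lemma 3.** *Suppose that $\omega(d)\ge n^{-1/3}$. A pilot given only $n$ and $d$ makes $O(nK(d))$ comparisons in expectation and returns gauges with the following properties. Phase $\ell$ is invalid with probability $O(r_\ell^{-20})$, and $\mathbf E\,\eta_\ell^{-2}=O(\omega(dr_\ell)^{-2})$.*

*Proof of Theorem 2.* We may assume $K(D)<\infty$. If the link is known, choose $[a,b]\subset[0,n/3]$ of length at most $dr_\ell$ over which $\psi$ rises by at least $\omega(dr_\ell)/2$. Take $t_\ell=(\psi(a)+\psi(b))/2$ and $\eta_\ell=\omega(dr_\ell)/4$. This gauge has width at most $dr_\ell\le s_\ell$, so all phases are valid. If the link is unknown, use Lemma 3.

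In both cases, Lemma 2 gives $\mathbf E\Delta\le C_0d$ for some constant $C_0\ge1$. The expected cost is $O(nK(d))$, because
$$\sum_\ell\frac{\log r_\ell}{\omega(dr_\ell)^2}\le5\sum_\ell\int_{dr_\ell^{4/5}}^{dr_\ell}\frac{dy}{y\,\omega(y)^2}\le5K(d).$$
For a known link, this bound on the cost is deterministic.

Take $d=D/C_0$. By (1), $K(d)=O(K(D))$. If $K(D)\le\sqrt n$, then (1) also gives $\omega(d)=\Omega(n^{-1/4})$. As $n\ge C^2$, the hypothesis of Lemma 3 holds once $C$ is large enough. ∎

## 4 Evaluation on Specific Links

The table gives the optimal number of comparisons per item for $C\le D\le n/C$, up to constant factors. Links are specified for $y>0$. In rows 3 to 5 we take $\lambda<n/3$. In row 3, $0<\alpha\le1$ and constants may depend on $\alpha$. In every row, $\omega_{2n/3}\asymp\omega_{n/3}$.

| Link $F(y)$ | Order of $\omega(s)$, $2\le s\le n$ | Comparisons per item |
|---|---|---|
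| BT or Thurstone at scale $\lambda$ | $\min(1,s/\lambda)$ | $\log(n/D)+\lambda^2/D^2$ |
| $\frac12+\gamma$ | $\gamma$ | $\gamma^{-2}\log(n/D)$ |
| $\frac12+\frac14\min(1,y/\lambda)^\alpha$ | $\min(1,s/\lambda)^\alpha$ | $\log(n/D)+(\lambda/D)^{2\alpha}$ |
| $\frac12+\frac12\min(1,y/\lambda)$ | $\min(1,s/\lambda)^{1/2}$ | $\log(n/D)+\lambda/D$ |
| $\frac12$ up to $\lambda$, and $1$ beyond | $1$ | $\log(n/D)$ |
| $\frac12+\frac14\min\big(1,\frac{\log(1+y)}{\log n}\big)^{1/2}$ | $(\log s/\log n)^{1/2}$ | $\log n\cdot\log\frac{\log n}{\log D}$ |

### 4.1 The Very Sparse Case

Under BT noise, $k$ comparisons per item yield optimal displacement
$$n\,e^{-\Theta(k)}+\Theta(\lambda/\sqrt k),$$
as long as this lies between $C$ and $n/C$. This includes the linear budgets left open by Maystre and Grossglauser [2015].

More generally, suppose only that $F(\lambda)\ge2/3$ for some $\lambda\le n/3$. Subadditivity gives $\omega(s)=\Omega(\min(1,s/\lambda))$, so the first row is an upper bound. Up to constants, BT is therefore the hardest link with a given noise scale.

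### 4.2 Which Comparisons Are Useful

In the fourth and fifth rows, the steep part of $\psi$ lies at distance $\lambda$. The most useful opponents are those that an item almost always beats or almost always loses to. In the fifth row, comparisons between neighbors are coin tosses, yet ranking costs no more in order than it does without noise.

The last row shows that the integral cannot be replaced by the contribution of its endpoints. For that link, a large constant displacement costs $\Theta(n\log n\log\log n)$ comparisons.

## 5 Conclusion

In the Poisson model, the cost of active ranking is an integral over scales of the inverse squared modulus of the link. A sorting procedure attains this cost without being told the link.

The result has limits. Its constants are large, and it does not cover displacements below a constant. The link-free guarantee is proved for budgets up to order $n^{3/2}$. The bounds can differ when the steepest part of the link lies between one third and two thirds of the range of the scores.

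## A Analysis of the Sorting Procedure

Condition on the scores, the gauges, and the state at the start of phase $\ell$. Define the *excess*
$$X=\sum_x(|\sigma(x)-x|-S)_+.$$
An item is an *outlier* if $|\sigma(x)-x|>2S$. There are at most $X/S$ outliers, and their displacements sum to at most $2X$.

Let $H=[-10S,n+10S]$. An anchor $a$ is *bad* if, for some $k\le\ell$ and $\varepsilon$ with $\theta_a-\varepsilon z_k\in H$,
$$|p(a,k,\varepsilon)-N(\theta_a-\varepsilon z_k)|>30S.$$
Let $Y$ be the number of bad anchors, and put $V=X+S^2Y$. Primes denote the same quantities after the phase, at scale $S'$. After the last phase there are no pointers, and we set $Y'=0$. Before the first phase, $S=n$ and so $V=0$.

### A.1 Safe Anchors

Tile the line by half-open *cells* of length $s$, aligned with $0$ and $n$. A cell inside $[0,n]$ is *atypical* if it holds fewer than $s/2$ or more than $2s$ scores. Let $I$ be the sum, over atypical cells, of $s$ plus the number of scores in the cell. Chernoff bounds give
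$$\mathbf EI=O(ne^{-cs}),\qquad\text{where } s\ge r^4/800,\tag{4}$$
for some constant $c>0$.

A position $u\in H$ is *clean* if both of the following hold:

1. No atypical cell meets $[u-400S,u+400S]$.
2. For at most $s/4$ outliers $x$, the segment between $x$ and $\sigma(x)$ meets $[N(u)-200S,N(u)+200S]$.

Within $400S$ of a clean position, ranks and scores are comparable. An interval of length $e$ holds at most $2e+4s$ scores, and at most $4s$ if $e\le s$. If it lies in $[0,n]$, it holds at least $e/2-s$ scores. We use these bounds throughout.

An anchor $a$ is *safe* if it is not bad, $\theta_a$ is clean, and all positions $\theta_a-\varepsilon z_k$ with $k\le\ell$ that lie in $H$ are clean.

**Lemma 4.** *The number $U$ of unsafe anchors satisfies $S^2U=O(r^2(V+SI))$.*

*Proof.* Tile the line by *stretches* of length $S$. There are at most $I/s$ atypical cells, so $O(I/s)$ stretches contain a position that violates condition 1.

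From each other stretch that contains an unclean position of $H$, pick one such position. Apart from $O(1)$ stretches at the ends, each of these stretches holds at least $S/3$ scores. Hence any $S$ consecutive ranks contain $N(u)$ for only $O(1)$ picked positions $u$. An outlier with displacement $e$ is thus counted in condition 2 for $O(e/S)$ picked positions. Each picked position counts more than $s/4$ outliers, so there are $O(X/(sS))$ of them.

In total, $M=O(I/s+X/(sS))$ stretches contain unclean positions. A translate of a stretch holds at most $3S$ scores from cells that are not atypical. For any fixed shift, the translates of these $M$ stretches therefore contain the scores of at most $4M+I/S$ anchors. There are $2\ell+1=O(r)$ shifts to consider, and $S/s=O(r)$. Adding the $Y$ bad anchors proves the claim. ∎

**Lemma 5.** *Suppose that the phase is valid, $u$ is clean, and $|y-N(u)|\le30S$. Calibrate at $y$ a test with arbitrary position $v$, and let $\hat g$ be the result. With probability $1-O(r^{-30})$, the following holds: if either $\hat g$ or $N(v)$ is within $80S$ of $y$, then $|\hat g-N(v)|\le8s$.*

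*Proof.* For an integer $g\in[0,n]$, define the nondecreasing function
$$A(g)=\#\{x:\sigma(x)<y-100S\}+\#\{x\in W(y):x\le g\}.$$
The window $W(y)$ contains at most $s/4$ outliers. Its other items have ranks within $132S$ of $N(u)$, and hence scores within $300S$ of $u$. At most $6s$ of them have scores within $s$ of $v$.

With probability $1-O(r^{-30})$, all majority votes on items farther than $s$ from $v$ are correct. Apply Hoeffding's inequality to the sampled fractions of scores above $v+s$ and of scores at least $v-s$. Since $|W(y)|/s=O(r)$, both are accurate to $s/|W(y)|$ except with probability $O(e^{-cr})$. On these events,
$$|\hat g-A(N(v))|\le7.25s.$$

If $|g-y|\le90S$, every item that contributes to $A(g)-g$ is an outlier whose segment contains $g$. Hence $|A(g)-g|\le s/4$. This proves the claim when $|N(v)-y|\le90S$. Otherwise, monotonicity of $A$ gives $|\hat g-y|>80S$, and there is nothing to prove. ∎

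### A.2 One Phase

**Lemma 6.** *In a valid phase,*
$$\mathbf EV'=O\big(r^2V+r^2SI+nSr^{-20}\big).$$
*In any phase, $V'\le2V+O(nS)$.*

*Proof.* Assume first that the phase is valid.

*Pivots.* Let $a$ be safe and let $y$ be one of its marks. Then $|\theta_y-\theta_a|\le9S$. Since $z_\ell\le n/2$, there is a sign with $\theta_y-\varepsilon z_\ell\in[0,n]$. For this sign, $u=\theta_a-\varepsilon z_\ell$ lies in $H$. It is therefore clean, and its pointer $p$ is within $30S$ of $N(u)$.

The cell containing $\theta_y-\varepsilon z_\ell$ holds at least $s/2$ items, all with ranks within $20S$ of $N(u)$. At least $s/4$ of them are not outliers and so belong to $W(p)$. Each draw in step 1 finds one with probability $\Omega(1/r)$. The resulting test has a position $v$ with $|v-\theta_y|\le s$, and hence $|N(v)-y|\le4s$.

There are $O(r)$ marks and $O(r^{3/2})$ tests. With probability $1-O(r^{-20})$, every mark has such a test and the conclusion of Lemma 5 holds for all the tests. The test assigned to $y$ then has calibrated value within $12s$ of $y$, so its position $v$ satisfies $|N(v)-y|\le20s$.

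*Insertion.* On this event, let $x$ be an item assigned to $a$ that is not an outlier. Then $|x-a|\le3S$. If $|x-y|>24s$, then $|x-N(v)|>4s$ and so $|\theta_x-v|>s$. The test of $y$ then answers "is $x\le y$?" correctly with probability at least $0.9$.

Marks are at least $50s$ apart, so at most one is unreliable for $x$. With probability $1-O(r^{-20})$, two of the three searches return values in $[x,x+3h]$. In that case $|\hat y(x)-x|\le3h\le S'/2$.

For every item, $|\hat y(x)-\sigma(x)|\le5S$. The error $|\hat y(x)-x|$ is thus at most $7S$ if $x$ is not an outlier, and at most seven times its contribution to $X$ if it is. Each anchor is assigned at most $2S$ items. Writing $Z=\sum_x(|\hat y(x)-x|-S'/2)_+$, we obtain
$$\mathbf EZ\le7X+14S^2U+O(nSr^{-20}).$$
The function $(|\cdot|-S'/2)_+$ is convex, so sorting by $\hat y$ minimizes $\sum_x(|\sigma'(x)-\hat y(x)|-S'/2)_+$ over all rankings. This minimum is at most $Z$. The triangle inequality gives $X'\le2Z$.

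*Pointers.* Consider a new anchor $a'$ whose current anchor $a$ is safe. Suppose that its sampled item $x$ is not an outlier of $\sigma'$, so that $|x-a'|\le3S'$. Then $|\theta_{a'}-\theta_a|\le3S$ and $|\theta_x-\theta_{a'}|\le7S'$.

Fix $k<\ell$ and $\varepsilon$ such that $u'=\theta_{a'}-\varepsilon z_k$ lies in $[-10S',n+10S']$. Then $u=\theta_a-\varepsilon z_k$ lies in $H$, is clean, and has a pointer within $30S$ of $N(u)$. The test in step 3 has position $v=\theta_x-\varepsilon z_k$, with $|N(v)-N(u)|\le9S$. By Lemma 5, with probability $1-O(r^{-30})$,
$$|p'(a',k,\varepsilon)-N(u')|\le8s+(14S'+4s)\le30S'.$$
Thus $a'$ is bad with probability $O(r^{-20})$.

Each sampling set in step 3 has at least $S'$ items, and each item belongs to at most three such sets. Given $\sigma'$, the expected number of sampled outliers is therefore at most $3X'/S'^2$. Each current anchor serves at most $r+1$ new anchors. Consequently,
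$$S'^2\,\mathbf EY'\le S^2U+3\,\mathbf EX'+O(nSr^{-20}).$$
Together with Lemma 4, this proves the first claim.

In any phase, $X'\le2Z\le2X+12nS$ and $Y'\le2n/S'$. This proves the second claim. ∎

### A.3 Proof of Lemma 2

Let $V_\ell$ be the value of $V$ before phase $\ell$, and let $V_0$ be its final value. Take expectations in Lemma 6, using (4) and the bound on the probability of an invalid phase. For $r_*$ large enough,
$$\mathbf EV_{\ell-1}\le r_\ell^3\,\mathbf EV_\ell+O(nd\,r_\ell^{-15}).$$
We have $V_L=0$ and $\prod_{k<\ell}r_k\le r_\ell^4$. Hence
$$\mathbf EV_0=O\Big(nd\sum_\ell r_\ell^{-3}\Big)=O(nd),\qquad\mathbf E\Delta\le S_0+\frac{\mathbf EV_0}{n}=O(d).$$

It remains to count comparisons. Step 1 makes $O((n/S)r^{9/2}\log^2r)=O(n)$ probes with gauge $\ell$, and step 2 makes $O(n\log r)$. Step 3 makes $O((n/S')r^3\log^2r)=O(nr^{-1/2})$ probes with each gauge $k<\ell$. Since $\sum_\ell r_\ell^{-1/2}=O(1)$, gauge $k$ is used in $O(n\log r_k)$ probes overall. ∎

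## B Analysis of the Pilot

We first record properties of the scores, then describe the pilot and prove Lemma 3. We may assume that $n$ is large, since $n\ge r_*^5$. The *distance* of a pair is $|\theta_x-\theta_c|$, and its *value* is $\psi$ of its distance.

### B.1 Regularity of the Scores

**Lemma 7.** *With probability $1-O(n^{-4})$, the following hold.*

1. *Every interval of length one holds at most $2\log n$ scores.*
2. *For all $y\in[0,n]$, $|N(y)-(n-y)|\le\sqrt n\log n$. Consequently, the fraction of pairs at distance more than $y$ is $(1-y/n)^2+O(n^{-1/2}\log n)$.*
3. *For every interval $J\subset[0,n/2]$, the number of pairs with distance in $J$ is between $n(|J|-2)/3$ and $2n(|J|+2)$.*

*Proof.* The first claim follows from a binomial tail bound, and the second from the Dvoretzky–Kiefer–Wolfowitz inequality.

For the third, it suffices to treat unit intervals $J$ with integer endpoints. Reveal the unordered scores one at a time. Given the past, the expected number of pairs with distance in $J$ created by score $i$ is at most $2(i-1)/n$. If $J\subset[0,n/2]$, it is also at least $(i-1)/n$. Until the revealed scores violate the first claim, each new score creates at most $4\log n$ such pairs. Azuma's inequality for the stopped process shows that the total lies in $[n/3,2n]$, unless the first claim fails or an event of probability $O(e^{-cn/\log^2n})$ occurs. A union bound completes the proof. ∎

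### B.2 The Pilot

Let $C_1$ and $C_2$ be large constants. If $d<\log^2n$, first run the whole strategy with parameter $\log^2n$, and call its output $\sigma_0$.

Then run Algorithm 2 for $\eta=1/2,1/4,\dots$, as long as $\eta\ge n^{-1/3}/16$. It considers the levels $t=\pi/4+j\eta\le\pi/2$ with integer $j\ge1$. The value of each sampled pair is estimated from $\lceil10\log n/\eta^2\rceil$ comparisons. A pair *hits* $t$ if its estimate differs from $t$ by less than $2\eta$.

**Algorithm 2** (pilot round with margin $\eta$)

1. Sample each pair with probability $q_1=1/(n\log n)$. Call $t$ *admissible* if at least a fraction $0.4$ of the estimates are at least $t+2\eta$.
2. For each admissible $t$, let $H_1(t)$ be its number of hits divided by $q_1n$. Set $\hat w(t)=C_1(H_1(t)+\log^2n)$.
3. If $d<\log^2n$, refine each admissible level with $H_1(t)\le C_2\log^2n$ as follows. Let $f$ be the fraction of estimates in step 1 that are at least $t$. Set $\hat z=n(1-\sqrt f)$ and
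$$\Pi_t=\Big\{\{x,c\}:\big|\,|\sigma_0(x)-\sigma_0(c)|-\hat z\,\big|\le n^{0.6}\Big\}.$$
Sample each pair of $\Pi_t$ with probability $q_2=\log n/n$. Let $H_2(t)$ be the number of hits divided by $q_2n$. Replace $\hat w(t)$ by $C_1(H_2(t)+1)$.

Phase $\ell$ receives the first gauge found with $\hat w(t)\le s_\ell$. The pilot stops once phase 1 has a gauge. A phase left without one receives an arbitrary gauge with the last margin tried.

### B.3 Proof of Lemma 3

The argument below first proves the lemma for $d\ge\log^2n$, where $\sigma_0$ is not used. For $d<\log^2n$, that case and Lemma 2 give $\mathbf E\Delta(\sigma_0)=O(\log^2n)$. By the calculation in the proof of Theorem 2, the expected cost of $\sigma_0$ is $O(nK(\log^2n))=O(nK(d))$.

Let $\mathcal E$ be the event that the conclusions of Lemma 7 and the following statements hold.

- All estimates have error less than $\eta$.
- For each level, consider the sets of pairs whose values differ from $t$ by less than $\eta$ and by less than $3\eta$, intersected with $\Pi_t$ in step 3. If such a set has $M$ members and is sampled at rate $q$, its sample size is between $qM/2-O(\log n)$ and $2qM+O(\log n)$.
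- In step 1, for every $y$, the sampled and true fractions of pairs at distance more than $y$ differ by $O(n^{-1/2}\log n)$.

By (3), Chernoff bounds and a union bound, $\mathbf P(\mathcal E)=1-O(n^{-4})$.

*Good levels are found.* Let $\eta$ be the largest power of $1/2$ with $8\eta\le\omega(dr_\ell)$. Then $\eta\ge n^{-1/3}/16$. There is an interval $[a,b]\subset[0,n/3]$ of length at most $dr_\ell$ over which $\psi$ rises by at least $7\eta$. Some level $t$ therefore satisfies
$$\psi(a)+3\eta\le t\le\psi(b)-3\eta.$$
Suppose that $\mathcal E$ holds and the pilot reaches this round. The level $t$ is admissible, because a fraction at least $4/9-o(1)$ of the pairs have distance more than $b$. Every pair that hits $t$ has distance in $(a,b)$. Thus $H_1(t)=O(b-a+\log^2n)$, and $H_2(t)=O(b-a+1)$ if it is computed.

If $d<\log^2n$ and $b-a\le\log^2n$, the level is refined, provided that $C_2$ is large enough. In all cases $\hat w(t)=O(dr_\ell)$, with a constant independent of $r_*$. This is at most $s_\ell$ when $r_*$ is large.

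On $\mathcal E$ we therefore have $\eta_\ell\ge\omega(dr_\ell)/16$. Since $\eta_\ell^{-2}=O(n^{2/3})$ always, it follows that $\mathbf E\eta_\ell^{-2}=O(\omega(dr_\ell)^{-2})$.

*Selected gauges are narrow.* On $\mathcal E$, let $t$ be admissible, with offset $z$ and width $w$. Only a fraction $0.36+o(1)$ of the pairs have distance more than $0.4n$. Admissibility thus forces $\psi(0.4n)\ge t+\eta$, so $z+w\le0.4n$. Every sampled pair with distance in $(z,z+w)$ hits $t$. By Lemma 7, step 2 gives $w\le\hat w(t)$ if $C_1$ is large enough. In particular, every refined level has $w=O(\log^2n)$.

Consider a refined level. Pairs at distance less than $z$ have estimates below $t$, and pairs at distance more than $z+w$ have estimates above $t$. Hence $\hat z=z+O(\sqrt n\log n)$.

Let $\mathcal E'$ be the event that $\sigma_0$ displaces at most $n/\log^2n$ items by more than $n^{0.6}/3$. By Markov's inequality, $\mathbf P(\mathcal E')=1-O(n^{-1/2})$. A pair with distance in $(z,z+w)$ has true rank difference $z+O(\sqrt n\log n)$. It therefore belongs to $\Pi_t$ unless it contains one of these displaced items. Each item belongs to at most $4(w+1)\log n$ such pairs. On $\mathcal E\cap\mathcal E'$, the number of such pairs in $\Pi_t$ is at least
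$$\frac{n(w-2)}3-\frac{4n(w+1)}{\log n}\ge\frac{nw}4-n.$$
So step 3 also gives $w\le\hat w(t)$.

If $d\ge\log^2n$, all phases are valid on $\mathcal E$. Otherwise, all phases are valid on $\mathcal E\cap\mathcal E'$, and those with $s_\ell$ above a suitable multiple of $\log^2n$ are valid on $\mathcal E$ alone. We have $n^{-4}\le r_\ell^{-20}$ for every phase. For the remaining phases, $r_\ell^4=O(\log^2n)$, so $n^{-1/2}=O(r_\ell^{-20})$. This gives the required bound on the probability of an invalid phase.

*Cost.* Step 1 samples $O(n/\log n)$ pairs in expectation and costs $O(n/\eta^2)$. In step 3 there are $O(n^{1/3})$ levels, each with $|\Pi_t|\le3n^{1.6}$. Its expected cost is
$$O\big(n^{1/3+0.6}\log^2n/\eta^2\big)=O(n/\eta^2).$$
Whether a round is run is decided before its samples are drawn. Summing the geometric series over rounds gives expected cost $O(n\,\mathbf E\eta_1^{-2})$, which is $O(nK(d))$ by (1). ∎

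## References

N. Ailon. Reconciling real scores with binary comparisons: A new logistic based model for ranking. In *NIPS*, 2008.

R. A. Bradley and M. E. Terry. Rank analysis of incomplete block designs: I. The method of paired comparisons. *Biometrika*, 39, 1952.

M. V. Burnashev and K. Sh. Zigangirov. An interval estimation problem for controlled observations. *Problems of Information Transmission*, 10, 1974.

R. M. Castro and R. D. Nowak. Minimax bounds for active learning. *IEEE Transactions on Information Theory*, 54, 2008.

D. L. Donoho and R. C. Liu. Geometrizing rates of convergence, II. *The Annals of Statistics*, 19, 1991.

M. Falahatgar, A. Jain, A. Orlitsky, V. Pichapati, and V. Ravindrakumar. The limits of maxing, ranking, and preference learning. In *ICML*, 2018.

U. Feige, P. Raghavan, D. Peleg, and E. Upfal. Computing with noisy information. *SIAM Journal on Computing*, 23, 1994.

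W. D. Frazer and A. C. McKellar. Samplesort: A sampling approach to minimal storage tree sorting. *Journal of the ACM*, 17, 1970.

B. Geissmann, S. Leucci, C.-H. Liu, and P. Penna. Sorting with recurrent comparison errors. In *ISAAC*, 2017. arXiv:1709.07249.

J. Giesen, E. Schuberth, and M. Stojaković. Approximate sorting. *Fundamenta Informaticae*, 90, 2009.

M. Goswami and R. Jacob. On instance-optimal algorithms for a generalization of nuts and bolts and generalized sorting. In *APPROX*, 2024. arXiv:2211.04601.

Y. Gu and Y. Xu. Optimal bounds for noisy sorting. In *STOC*, 2023. arXiv:2302.12440.

R. Heckel, M. Simchowitz, K. Ramchandran, and M. J. Wainwright. Approximate ranking from pairwise comparisons. In *AISTATS*, 2018. arXiv:1801.01253.

R. Heckel, N. B. Shah, K. Ramchandran, and M. J. Wainwright. Active ranking from pairwise comparisons and when parametric assumptions do not help. *The Annals of Statistics*, 47, 2019. arXiv:1606.08842.

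L. Maystre and M. Grossglauser. Robust active ranking from sparse noisy comparisons. arXiv:1502.05556v1, 2015.

L. Maystre and M. Grossglauser. Just sort it! A simple and effective approach to active preference learning. In *ICML*, 2017.

A. Ramdas and A. Singh. Algorithmic connections between active learning and stochastic convex optimization. In *ALT*, 2013.

W. Ren, J. Liu, and N. B. Shroff. On sample complexity upper and lower bounds for exact ranking from noisy comparisons. In *NeurIPS*, 2019. arXiv:1909.03194.

E. M. Saad, N. Verzelen, and A. Carpentier. Active ranking of experts based on their performances in many tasks. In *ICML*, 2023. arXiv:2306.02628.
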